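# The Optimal Competitive Ratio for Budgeted Advertisements of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much revenue a search engine can guarantee when advertisers have budgets, queries arrive in arbitrary order, and click-through rates must be learned. Pandey and Olston proved that half of the optimal revenue is attainable up to an additive loss. Later work raised the fraction to $1-1/e$.

We determine the best possible fraction for every number $K$ of ads per query phrase and every number $C$ of display slots. It is the value $\rho(K,C)$ of an optimization problem over functions of one variable. Our policy comes within $\varepsilon$ of this fraction and loses an additional $O(1/\varepsilon)$ clicks' worth of revenue per ad. No policy attains a larger fraction, even if it is told the click-through rates. We also show that $\rho(K,C)=1-1/e+\kappa\,C/K+O((C/K)^{4/3})$, with a closed-form constant $\kappa=0.157\ldots$

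## 1 Introduction

A search engine that is paid per click faces two unknowns. It does not know which ads users will click, and it does not know which future queries will need an advertiser's remaining budget. In this paper we find the exact competitive ratio of the resulting problem.

### 1.1 The Advertisement Problem

We use the *budgeted multi-armed multi-bandit problem* (BMMP) of Pandey and Olston [12]. Each query phrase is a bandit instance $B_j$, and its ads are the $K_j$ arms of that instance, where $C\le K_j\le K$. Arm $a$ has a known reward $r_a\le r_{\max}$ and an unknown payoff probability $c_a$, its click-through rate (CTR). Payoffs are independent, and we write $\mu_a=r_ac_a$.

Each arm belongs to a *type*, its advertiser. Type $i$ has $M_i$ arms and a known budget $d_i\in[0,\infty]$. The revenue from type $i$ is the total payoff of its arms, capped at $d_i$. The total number of arms is $M$.

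A sequence of $N$ invocations of bandit instances is fixed in advance and revealed one invocation at a time. At each invocation the policy activates $C$ arms of the invoked instance. We let $opt(N)$ denote the expected revenue of the best policy that knows the sequence and the CTRs.

### 1.2 The Optimal Ratio

The main theorem of [12] guarantees revenue $opt(N)/2-O(f(N))$, where $f$ is the mistake bound of an underlying bandit policy. We replace $1/2$ by the optimal constant.

| Source | Setting | Ratio | Additive loss |
|---|---|---|---|
| [12], with UCB | unknown CTRs | $1/2$ | $O(\ln N)$, gap-dependent |
| [5] | unknown CTRs, large budgets | $1-1/e$ | $\tilde O(\sqrt{opt})$ |
| Theorem 1 | unknown CTRs, any budgets | $\rho(K,C)-\varepsilon$ | $O(Mr_{\max}/\varepsilon)$ |
| Theorem 2 | even with known CTRs | no ratio above $\rho(K,C)$ | even with loss $o(N)$ |

The number $\rho(K,C)$ is defined in Section 3, and it always exceeds $1-1/e$. Theorem 3 evaluates it:

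$$\rho(K,C)=1-\frac1e+\kappa\frac CK+O\Big(\big(\tfrac CK\big)^{4/3}\Big),\qquad \kappa=\frac{2\big(\sqrt{e-1}-\arctan\sqrt{e-1}\big)^2}{e(e-2)}=0.157\ldots$$

Section 3 solves a fractional problem with known values, and Section 4 adds learning. Section 5 shows that the ratio is optimal and evaluates it. The lemmas are proved in the appendices. In our results $O(\cdot)$ hides only absolute constants, and in proofs we normalize $r_{\max}=1$.

## 2 Related Work

For known CTRs and small bids, Mehta et al. [10] obtain the ratio $1-1/e$, which is optimal when $K$ is unbounded. The closest work on unknown CTRs is by Cheung et al. [5]. They combine budget balancing with bandit learning in a more general allocation model and obtain the guarantee shown above.

Buchbinder et al. [4] showed that bounded $K$ helps. They obtain $1-(1-1/K)^K$ for $C=1$ when values are known and all advertisers interested in a query value it equally. Naor and Wajc [11] allow unequal bids, but assume that each advertiser's total bids exceed its budget by a large factor. Cohen and Peng [6] give tight ratios for equal bids in degree-bounded graphs, and show that these ratios do not carry over to unequal bids in general. Unequal values are the normal case in BMMP, since CTRs differ. Panigrahi and Zhang [13] show that $1-1/e$ is unattainable with large bids when no additive loss is allowed. Our additive term absorbs that effect.

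Several of our tools have precedents. Dividing a budget into separately tracked pieces appears in [9, 11], and always replacing the lowest piece resembles free disposal [8]. Our accounting is a form of the gain sharing of [4, 7]. The adversary in Section 5.1 is in the spirit of Blackwell approachability [3]. Our learning rule combines $\varepsilon$-greedy exploration [2] with an optimism bonus that shrinks quickly, as in MOSS [1].

## 3 Budgeted Known-Value Advertisement Problem

Consider $K$ pieces of budget with sizes $w\in[0,\infty)^K$, filled to levels $y\in[0,1]^K$. A vector $x$ is *feasible* for $y$ if $0\le x_k\le1-y_k$ and $\sum_kx_k\le C$. The letter $O$ always denotes a set of at most $C$ indices. For a function $\psi$ on $[0,1]$, let

$$\Delta_\psi(w,y,x,O)=\sum_kw_k\Big(x_k+\mathbf 1[k\notin O]\,\psi(y_k+x_k)-\psi(y_k)\Big).$$

**Definition.** A nonincreasing $\psi:[0,1]\to[0,1]$ is *admissible* if for every $(w,y)$ there is a feasible $x$, called a *response*, such that $\Delta_\psi(w,y,x,O)\ge0$ for all $O$. We set

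$$\rho(K,C)=\sup\{\psi(0):\psi\text{ is admissible}\}.$$

One may read $\psi(y)$ as the future revenue promised per unit of a piece at level $y$. The promises must be kept even if the pieces in $O$ are never queried again.

We note two consequences of the definition. Taking a single nonzero weight gives $\psi(y)\le1-y$. Averaging over $O$ shows that a response satisfies

$$\sum_kw_k\Big(x_k+(1-q_k)\psi(y_k+x_k)-\psi(y_k)\Big)\ge0\quad\text{for all }q\in[0,1]^K\text{ with }\sum_kq_k\le C.\tag{1}$$

Now suppose that invocation $n$ reveals a value $v_{n,a}\in[0,1]$ for each arm of the invoked instance, and that arms may be activated fractionally. Fix an admissible $\psi$ and one response for each $(w,y)$, with $x_k=0$ whenever $w_k=0$. Missing arms have weight zero. So do the arms of any type with $d_i<M_i$, which we ignore. For every other type, represent the budget by the interval $[0,d_i)$ and give each point a *level*, initially $0$.

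**Policy LEVEL:**

*At invocation $n$:*

1. *For each type, select points of lowest level whose total measure is the sum of $v_{n,a}$ over its arms in this instance. Split them into sets $E_{n,a}$ of measure $v_{n,a}$.*
2. *Traverse each $E_{n,a}$ at constant speed as $s$ runs over $[0,1)$. Let $y_a(s)$ be the level of the point reached at time $s$.*
3. *Let $x(s)$ be the response to $(v_n,y(s))$. For each $a$, raise the level of that point by $x_a(s)$.*
4. *Output $x_{n,a}=\int_0^1x_a(s)\,ds$.*

All sets can be taken to be finite unions of intervals, so all these functions are piecewise constant. The value $V_i=\sum_n\sum_{a\text{ of type }i}x_{n,a}v_{n,a}$ equals the integral of the levels of type $i$. Hence $V_i\le d_i$. Let $V=\sum_iV_i$.

**Lemma 1** *Let $q_{n,a}\in[0,1]$ satisfy $\sum_aq_{n,a}\le C$ for each $n$, and $\sum_n\sum_{a\text{ of type }i}q_{n,a}v_{n,a}\le d_i$ for each $i$. Then*
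$$V\ge\psi(0)\sum_{n,a}q_{n,a}v_{n,a}-M.$$

The lemma holds for every sequence of values. We may therefore apply it to estimates that depend on earlier decisions.

## 4 Budgeted Unknown-CTR Advertisement Problem

### 4.1 A Policy for BMMP

Fix $\varepsilon\in(0,1/5]$. Let $n_{a,k}$ be the number of activations of arm $a$ up to and including its $k$-th payoff. For $k\in\{16,32,64,\ldots\}$ define

$$U_{a,k}=\min\Big\{1,\ (1+b_k)\frac{k}{n_{a,k}}\Big\},\qquad b_k=\varepsilon^{-1/2}k^{-3/4}.$$

The current estimate $\hat c_a$ is $0$ until arm $a$ has paid off 16 times. After that it is the latest available $U_{a,k}$.

**Policy BLEVEL:**

*At invocation $n$:*

1. *Set $v_{n,a}=r_a$ if the budget of $a$'s type is depleted, and $v_{n,a}=r_a\hat c_a$ otherwise. Pass these values to LEVEL and obtain $x_n$.*
2. *With probability $\varepsilon$, activate a uniformly random set of $C$ arms. Otherwise activate a random set of $C$ arms that contains each $a$ with probability at least $x_{n,a}$.*
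3. *Update the estimates from the observed payoffs.*

Step 2 is possible because $x_n$ is dominated by a convex combination of indicator vectors of $C$-element sets. The policy needs no feedback from depleted types.

### 4.2 Performance Bound for BLEVEL

Let $blevel(N)$ be the expected revenue of BLEVEL. Let $N_a$ be the number of invocations of the instance containing arm $a$. Define $lp$ as the maximum of $\sum_aN_az_a\mu_a$ subject to

$$0\le z_a\le1,\qquad\sum_{a\in B_j}z_a\le C,\qquad\sum_{a\text{ of type }i}N_az_a\mu_a\le d_i.$$

Then $opt(N)\le lp$. To see this, take the expected activation frequencies of the optimal policy and scale them down within each type whose constraint is violated. By Jensen's inequality, the resulting value is at least that policy's expected revenue.

Fix an optimal $z$. The next two lemmas bound the losses from underestimation and overestimation. A sum over $n,a$ ranges over the arms of the instance invoked at time $n$.

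**Lemma 2** $\ \mathbb E\sum_{n,a}z_a(\mu_a-v_{n,a})_+=O(\varepsilon\cdot lp+M/\varepsilon)$.

**Lemma 3** $\ blevel(N)\ge(1-5\varepsilon)\,\mathbb EV-O(M/\varepsilon)$.

Together with Lemma 1, they give our guarantee.

**Theorem 1** *For all $K\ge C\ge1$ and $\varepsilon\in(0,1]$, the parameters of BLEVEL can be chosen so that, for all CTRs, budgets and invocation sequences,*
$$blevel(N)\ge\big(\rho(K,C)-\varepsilon\big)\,opt(N)-O(Mr_{\max}/\varepsilon).$$

**Proof:** On each sample path, choose $q_{n,a}\in[0,z_a]$ with $q_{n,a}v_{n,a}=z_a\min\{\mu_a,v_{n,a}\}$. These numbers satisfy the hypotheses of Lemma 1, so

$$V\ge\psi(0)\cdot lp-\sum_{n,a}z_a(\mu_a-v_{n,a})_+-M.$$

By Lemmas 2 and 3, $blevel(N)\ge(\psi(0)-O(\varepsilon))\,lp-O(M/\varepsilon)$. Choose $\psi$ with $\psi(0)\ge\rho(K,C)-\varepsilon$, and rescale $\varepsilon$ by an absolute constant. Finally use $lp\ge opt(N)$. The claim is trivial if $\rho(K,C)<\varepsilon$. ■

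## 5 Optimality of the Ratio

### 5.1 Upper Bound for All Policies

Fix $\Gamma$ with $\rho(K,C)<\Gamma\le1$. Our adversary keeps a stock of partly spent advertisers and prices them according to their scarcity. We show that at any prices some query is profitable for the adversary, since otherwise the prices would yield an admissible function with $\psi(0)>\rho(K,C)$.

Choose $\delta>0$ so small that $\eta=\sqrt{6\delta}<1$ and $(1-\eta)(\Gamma-\eta)>\rho(K,C)$. Let $g=\lceil K/\delta\rceil$ and $\lambda=1-\delta/K$. Choose an integer $J$ with $\lambda^J\le\delta/K$, and let $L=\lceil JK/\delta\rceil$. Put

$$Y=\{0,1/g,\ldots,1\},\qquad W=\{\lambda^s:s=0,\ldots,L+J-1\}.$$

A *pattern* is a nonempty list of at most $K$ pairs $(w_k,y_k)\in W\times Y$. A *price table* is a map $\alpha:W\times Y\to[0,1]$ with $\alpha(w,0)=0$.

**Lemma 4** *For every price table there is a pattern with the following property. For every feasible $x$ with entries in $Y$, some $O$ satisfies*
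$$\sum_kw_kx_k-\Gamma\sum_{k\in O}w_k<\sum_{k\notin O}w_k\alpha(w_k,y_k+x_k)-\sum_kw_k\alpha(w_k,y_k)-2\delta\max_kw_k.\tag{2}$$

**Theorem 2** *Let $\rho(K,C)<\Gamma\le1$. There are an integer $T$ and a fixed finite system of $K$-armed instances, with all payoff probabilities equal to $1$, for which the following holds. For every integer $h\ge1$ there are budgets such that every policy, randomized or not, has expected revenue at most*
$$\Gamma\cdot opt(N)-N/T$$
*on some fixed sequence of $N=Th$ invocations.*

**Proof:** For each $w\in W$, create $K|W||Y|+KT$ types with reward $w$ and budget $hw$. The integer $T$ is chosen below. For each nonempty set of at most $K$ types, create an instance with one arm of each type in the set. Pad it to $K$ arms with arms of reward zero.

*The sequence.* The adversary holds a stock of types, each with a label in $Y$. The stock starts empty. Let $n(w,y)$ count the stocked types with reward $w$ and label $y$. Let $w_{\min}=\min W$ and $n_0=\lceil6K^2/(\delta w_{\min})\rceil$. The adversary makes $T$ moves of the following form.

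1. For each $(w,y)$, add unused types of reward $w$, labeled $y$, until $n(w,y)\ge K$.
2. Set $\alpha(w,y)=y\,(1-n(w,y)/n_0)_+$. Take the pattern given by Lemma 4, and pick distinct stocked types that match it.
3. Invoke their instance $h$ times. Let $\xi_k$ be the *expected* fraction of these invocations at which the policy activates arm $k$. Put $x_k=\min\{\lfloor g\xi_k\rfloor/g,\ 1-y_k\}$, which is feasible.
4. Raise each label by $x_k$. Choose $O$ satisfying (2), and permanently remove its types from the stock.

Each $\xi_k$ is a number determined by the policy and the sequence so far. The construction therefore produces a fixed sequence.

*The revenues.* Let $R$ be the sum of the rewards of the removed types. A policy that knows the sequence can exhaust each removed type during its last move. Hence $opt(N)\ge hR$.

From a type of reward $w$, the given policy earns at most $hw\min\{1,\sum\xi\}$ in expectation, where the sum is over the moves involving that type. This minimum is at most the type's final label plus $1/g$ per such move. Since $K/g\le\delta$, the policy's expected revenue $pol$ satisfies

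$$\frac{pol}{h}\le\sum_{\text{additions}}wy+\sum_{\text{moves}}\Big(\sum_kw_kx_k+\delta\max_kw_k\Big).\tag{3}$$

*The potential.* Define

$$\Phi=\sum_{(w,y)}wy\sum_{l=1}^{n(w,y)}(1-l/n_0)_+,\qquad\text{so that}\quad0\le\Phi\le n_0|W||Y|.$$

Each addition in step 1 raises $\Phi$ by at least $wy-K/n_0$, and there are at most $K|W||Y|+KT$ additions.

Step 4 consists of at most $2K$ unit changes to the counts. During these changes every count stays within $K$ of its value in step 2. So step 4 changes $\Phi$ by at least

$$\sum_{k\notin O}w_k\alpha(w_k,y_k+x_k)-\sum_kw_k\alpha(w_k,y_k)-2K^2/n_0.$$

Combining these bounds with (2) and (3) gives

$$\frac{pol}{h}-\Gamma R\le(n_0+1)|W||Y|+T\Big(\frac{3K^2}{n_0}-\delta w_{\min}\Big).$$

The last bracket is at most $-\delta w_{\min}/2$. We can thus choose $T$, independently of $h$ and of the policy, so that the right side is at most $-1$. Then $pol\le\Gamma\cdot opt(N)-h$. ■

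### 5.2 The Value of the Ratio

Write $\sigma=C/K$, $A=\arctan\sqrt{e-1}$ and $I=\tan A-A$, so that $\kappa=2I^2/(e(e-2))$.

**Lemma 5** *For sufficiently small $\sigma$, an explicit admissible function has $\psi(0)=1-1/e+\kappa\sigma+O(\sigma^2)$.*

**Lemma 6** *For sufficiently small $\sigma$, every admissible function has $\psi(0)\le1-1/e+\kappa\sigma+O(\sigma^{4/3})$.*

**Theorem 3** *We have $\rho(K,C)=1-1/e+\kappa\sigma+O(\sigma^{4/3})$. Moreover, $\rho(K,C)\ge1-1/e+\Omega(\sigma)$ for all $K\ge C\ge1$.*

**Proof:** The first claim follows from the two lemmas when $\sigma$ is small, and is trivial otherwise. Padding with zero weights shows that $\rho$ is nonincreasing in $K$. For a large enough absolute integer $\ell$, this gives $\rho(K,C)\ge\rho(\ell K,C)\ge1-1/e+\kappa\sigma/(2\ell)$. ■

In particular, BLEVEL can earn $(1-1/e)\,opt(N)-O(Mr_{\max}K/C)$.

The equal-value ratio of [4] is $1-1/e+1/(2eK)+O(K^{-2})$, and $1/(2e)=0.183\ldots$ exceeds $\kappa$. Theorem 3 therefore also gives the first-order cost of unequal values. Appendix D shows that a gap is present already at $K=2$, where $\rho(2,1)\le\sqrt3-1<3/4$.

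## 6 Summary and Future Work

We showed that the supremum of the competitive ratios attainable in BMMP is $\rho(K,C)$, whether or not the CTRs are known. We computed it to first order in $C/K$. Every smaller ratio is attainable with an additive loss that does not depend on the horizon, the budgets or the CTRs.

We do not have a closed form for $\rho(K,C)$ at fixed $K>C$, and we have not shown that the loss $O(Mr_{\max}/\varepsilon)$ has the best order. Our policy also uses its own estimator, whereas the construction of [12] accepts a general bandit policy as input. It would be interesting to reach the optimal ratio by a reduction of that kind.

## A Performance Bound for LEVEL

**Proof of Lemma 1:** Call $\psi(0)-\psi(y)$ the *credit* of a point at level $y$. Credits start at $0$, never decrease, and are at most $1$. Let $\gamma_n(u)$ be the credit of point $u$ after invocation $n$.

Apply (1) with $w=v_n$ and $q=q_n$, integrate over $s$, and sum over $n$. With all sums restricted to types that are not ignored, we obtain

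$$V\ge\psi(0)\sum_{n,a}q_{n,a}v_{n,a}+\sum_i\Big(\int_0^{d_i}\gamma_N-\sum_n\sum_{a\text{ of type }i}q_{n,a}\int_{E_{n,a}}\gamma_n\Big).$$

We claim that the bracket for type $i$ is at least $-M_i$. It equals $\int_0^1(f_1(\theta)-f_2(\theta))\,d\theta$, where

$$f_1(\theta)=\big|\{u:\gamma_N(u)>\theta\}\big|,\qquad f_2(\theta)=\sum_n\sum_{a\text{ of type }i}q_{n,a}\big|\{u\in E_{n,a}:\gamma_n(u)>\theta\}\big|.$$

Fix $\theta>0$. There are two cases.

- *No point is ever selected while its credit exceeds $\theta$.* Then each point is counted at most once in $f_2$, so $f_2\le f_1$. This case always applies when $d_i=\infty$.
- *Some point is selected while its credit exceeds $\theta$.* The selected points have the lowest levels, so all unselected points then have credit above $\theta$. The selected measure is at most $M_i$, which gives $f_1\ge d_i-M_i$. The budget hypothesis gives $f_2\le d_i$.

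This proves the claim. An ignored type contributes at most $d_i<M_i$ to $\sum q_{n,a}v_{n,a}$. Summing over all types proves the lemma. ■

## B Performance Bound for BLEVEL

Give each arm an infinite sequence of independent payoff indicators, read one per activation. For the analysis, continue reading the sequence and updating $\hat c_a$ after the budget is depleted. Let $\hat v_{n,a}$ be the value of $r_a\hat c_a$ at invocation $n$. Then $v_{n,a}\ge\hat v_{n,a}$, with equality before depletion. An arm with $c_a=0$ has $\hat v_{n,a}=\mu_a=0$ and contributes nothing to the error terms below.

For $c_a>0$ and $k\ge16$, put $Z_k=c_an_{a,k}/k$. We use three estimates:

$$\mathbb E(Z_k-1)^2\le\frac1k,\qquad\mathbb E(Z_k-1)^4\le\frac9{k^2},\qquad\mathbb E(1/Z_k-1)_+^4=O(k^{-2}).\tag{4}$$

The first two hold because $Z_k$ is an average of $k$ independent scaled geometric variables. Each has mean $1$, variance at most $1$, and fourth central moment at most $9$.

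For the third, let $u\ge1$. The event $1/Z_k\ge u$ requires $k$ payoffs in at most $k/(c_au)$ trials. By the Chernoff bound, its probability is at most $e^{-kf(u)}$, where $f(u)=\ln u-1+1/u$. Since $f'(u)=(u-1)/u^2$, we have $f(u)\ge(u-1)^2/8$ on $[1,2]$ and $f(u)\ge\frac18+\frac12\ln(u/2)$ for $u\ge2$. The moment is therefore at most

$$\int_0^\infty4s^3e^{-ks^2/8}ds+e^{-k/8}\int_2^\infty4u^3(2/u)^8du=O(k^{-2}).$$

Below, $k$ ranges over $16,32,64,\ldots$

**Proof of Lemma 2:** At each invocation of $B_j$, an arm $a\in B_j$ pays off with conditional probability at least $\varepsilon Cc_a/K_j$. So the expected number of these invocations that begin before its 16th payoff is at most $16K_j/(\varepsilon Cc_a)$. Their total contribution is at most

$$\sum_j\sum_{a\in B_j}z_a\frac{16K_j}{\varepsilon C}\le\frac{16M}{\varepsilon}.$$

At every later invocation, $(\mu_a-v_{n,a})_+\le\mu_a\Lambda_a$, where $\Lambda_a=\sum_k(Z_k-1-b_k)_+$. This uses the inequality $(1-(1+b)/Z)_+\le(Z-1-b)_+$. By (4),

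$$\mathbb E\Lambda_a\le\sum_k\min\{k^{-1/2},\,9k^{-2}b_k^{-3}\}=\sum_k\min\{k^{-1/2},\,9\varepsilon^{3/2}k^{1/4}\}=O(\varepsilon),$$

as one sees by splitting the sum at $k=\varepsilon^{-2}$. Since $z$ is deterministic, the later invocations contribute $O(\varepsilon\cdot lp)$. ■

**Proof of Lemma 3:** Let $\pi_{n,a}\ge(1-\varepsilon)x_{n,a}$ be the probability, given the past, that arm $a$ is activated at invocation $n$. Let $R_a$ be the uncapped total payoff of $a$. Define

$$P_a=\sum_n\pi_{n,a}\mu_a,\qquad X_a=\big((1-\varepsilon)P_a-R_a\big)_+,\qquad D_a=\sum_n\pi_{n,a}\big(\hat v_{n,a}-(1+3\varepsilon)\mu_a\big)_+.$$

Then $(1-\varepsilon)\sum_nx_{n,a}\hat v_{n,a}\le(1+3\varepsilon)P_a+D_a$. Since $(1-\varepsilon)^2/(1+3\varepsilon)\ge1-5\varepsilon$, it follows that

$$R_a\ge(1-5\varepsilon)\sum_nx_{n,a}\hat v_{n,a}-X_a-D_a.$$

A type that is never depleted therefore earns at least $(1-5\varepsilon)V_i-\sum_{a\text{ of type }i}(X_a+D_a)$. A depleted type earns $d_i\ge V_i$. It remains to show that $\mathbb EX_a$ and $\mathbb ED_a$ are $O(1/\varepsilon)$.

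Any random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\varepsilon\xi}\le e^{-\varepsilon(1-\varepsilon)\mathbb E\xi}$. Applying this conditionally at each invocation gives $\mathbb E\exp\big(\varepsilon((1-\varepsilon)P_a-R_a)\big)\le1$. Since $t_+\le e^t$, we get $\mathbb EX_a\le1/\varepsilon$.

In $\mathbb ED_a$ we may replace $\pi_{n,a}$ by the indicator of activation. The estimate $U_{a,k}$ is in force for at most $n_{a,2k}-n_{a,k}$ activations. This number has mean $k/c_a$ and is independent of $U_{a,k}$. Hence

$$\mathbb ED_a\le\sum_kk\;\mathbb E\big((1+b_k)/Z_k-1-3\varepsilon\big)_+.$$

If $k\le\varepsilon^{-2}$, then $b_k\ge k^{-1/2}$. By (4), the $k$-th term is at most

$$k\big(b_k+(1+b_k)\,O(k^{-1/2})\big)=O(kb_k)=O(\varepsilon^{-1/2}k^{1/4}).$$

If $k>\varepsilon^{-2}$, then $b_k<\varepsilon$. By (4), the $k$-th term is at most

$$2k\,\mathbb E(1/Z_k-1-\varepsilon)_+=O(\varepsilon^{-3}/k).$$

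Both geometric series sum to $O(1/\varepsilon)$. ■

## C From Price Tables to Admissible Functions

We first show that an approximately admissible function can be repaired.

**Lemma 7** *Let $0<\eta<1$ and let $F:[0,1]\to[-1,1]$ be nonincreasing. Suppose that every $(w,y)$ has a feasible $x$ with $\Delta_F(w,y,x,O)\ge-\eta^2\max_kw_k$ for all $O$. Then $\psi=(1-\eta)(F-\eta)_+$ is admissible.*

**Proof:** Fix $(w,y)$. An index with $F(y_k)\le\eta$ contributes $w_kx_k\ge0$ to $\Delta_\psi$, so we may set its weight to zero. Take $x$ from the hypothesis for the remaining weights. Write $\Delta_F=\sum_kw_kx_k-T_O(F)$, where

$$T_O(F)=\sum_{k\in O}w_kF(y_k)+\sum_{k\notin O}w_k\big(F(y_k)-F(y_k+x_k)\big).$$

Every term is nonnegative. Choosing $O$ to contain an index of largest weight shows that $\max_OT_O(F)\ge\eta\max_kw_k$. Therefore

$$\sum_kw_kx_k\ge\max_OT_O(F)-\eta^2\max_kw_k\ge(1-\eta)\max_OT_O(F).$$

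Finally, $T_O(\psi)\le(1-\eta)T_O(F)$ holds term by term. ■

This lemma also limits the storage that LEVEL needs. Round the responses of an admissible function down to multiples of $1/g$, and apply the lemma with $\eta=\sqrt{K/g}$. At a cost of at most $2\eta$ in the ratio, each type then needs only a histogram of $g+1$ levels.

**Proof of Lemma 4:** Suppose that some table $\alpha$ has no such pattern. Put $\phi=\Gamma-\alpha$, which takes values in $[\Gamma-1,\Gamma]$. Then every pattern has a feasible $x$ with entries in $Y$ such that, for all $O$,

$$\sum_kw_k\Big(x_k+\mathbf 1[k\notin O]\,\phi(w_k,y_k+x_k)-\phi(w_k,y_k)\Big)\ge-2\delta\max_kw_k.\tag{5}$$

We remove the dependence of $\phi$ on $w$ by averaging over scales. For $y\in[0,1]$, let

$$F(y)=\max\Big\{\frac1L\sum_{s=0}^{L-1}\phi(\lambda^s,u_s)\ :\ u\in Y^L,\ \frac1L\sum_{s=0}^{L-1}u_s\ge y\Big\}.$$

This function is nonincreasing, takes values in $[\Gamma-1,\Gamma]$, and has $F(0)=\Gamma$. We verify the hypothesis of Lemma 7. Fix $(w,y)$, normalized so that $\max_kw_k=1$.

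*Rounding the weights.* Replace each weight that is at most $\lambda^J$ by zero, and set $x_k=0$ for these indices. Replace each other weight by the nearest $\lambda^{j_k}$ with $0\le j_k\le J$. Each weight moves by at most $\delta/K$, and its coefficient in $\Delta_F$ has absolute value at most $2$. So rounding changes $\Delta_F$ by at most $2\delta$.

*Choosing $x$.* For each remaining $k$, let $u^k$ attain $F(y_k)$, and read its subscripts modulo $L$. For $s=0,\ldots,L-1$, let $x^s$ satisfy (5) for the pattern $(\lambda^{s+j_k},u^k_{s+j_k})_k$. Put $x_k=\frac1L\sum_sx_k^s$.

Define $\tilde u^k\in Y^L$ by $\tilde u^k_{s+j_k}=u^k_{s+j_k}+x^s_k$. Its mean is at least $y_k+x_k$. Hence $x$ is feasible for $y$, and

$$F(y_k+x_k)\ge\frac1L\sum_{s=0}^{L-1}\phi(\lambda^s,\tilde u^k_s).$$

*Averaging.* Divide the $s$-th instance of (5) by $\lambda^s$ and average over $s$. The right side is at least $-2\delta$. On the left, reduce the exponent $s+j_k$ modulo $L$ inside $\phi$. For each $k$, this alters at most $J$ of the $L$ terms in each of two averages, and each term by at most $1$. The total change is at most $2KJ/L\le2\delta$.

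Thus $\Delta_F\ge-4\delta$ for the rounded weights, and $\Delta_F\ge-6\delta=-\eta^2$ for the original weights, for every $O$. Lemma 7 now gives $\rho(K,C)\ge(1-\eta)(\Gamma-\eta)$. This contradicts the choice of $\delta$. ■

## D Evaluation of the Ratio

We use the following identities, which come from $\cos^2A=1/e$:

$$\int_0^A\tan^2t\,dt=I,\qquad\int_0^A\tan^3t\,dt=\frac{e-2}2,\qquad\int_0^1\sqrt{e^t-1}\,dt=2I.$$

**Proof of Lemma 5:** Let $\nu=2I^2\sigma/(e-2)^2$ and $\beta=\nu\sigma/(1-\nu)=O(\sigma^2)$. Define $s(y)$ and $\psi$ by

$$1-y=(1-\nu)\int_0^{s(y)}\Big(1-\sqrt{2\beta(e^t-1)}+14\beta\Big)dt,\qquad\psi(y)=(1-\nu)\big(1-e^{-s(y)}\big).$$

The integrand is $1+O(\sigma)$ on $[0,2]$. For small $\sigma$, therefore, $s(y)\in[0,2]$ is well defined, and $\psi$ is continuous and strictly decreasing with $\psi(1)=0$. We have $s(0)=1+\nu+2I\sqrt{2\nu\sigma}+O(\sigma^2)$, so

$$\psi(0)=1-\frac1e+\frac{2I\sqrt{2\nu\sigma}-(e-2)\nu}{e}+O(\sigma^2)=1-\frac1e+\kappa\sigma+O(\sigma^2).$$

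*An inequality for one arm.* We claim that for $0\le y\le y+x\le1$,

$$x+\psi(y+x)-\psi(y)\ge\psi(y+x)\,\frac{x-\nu\sigma}{1-\nu}.\tag{6}$$

Put $s_0=s(y+x)$ and $m=\sqrt{2\beta(e^{s_0}-1)}$. The left side of (6) minus the right side equals $(1-\nu)e^{-s_0}$ times

$$\frac{m^2}2+\int_0^{s(y)-s_0}\Big(1-e^{-t}-\sqrt{2\beta(e^{s_0+t}-1)}+14\beta\Big)dt.$$

Write $u=1-e^{-t}$. Since $s_0+t\le2$,

$$\sqrt{2\beta(e^{s_0+t}-1)}\le\sqrt{m^2+2e^2\beta u}\le\max\{m,u\}+e^2\beta.$$

Checking $t\le m$ and $t>m$ separately gives $(m-u)_+\le(m-t)_++m^2/2$. Also $m^2/2\le(e^2-1)\beta$. Since $2e^2-1<14$, the integrand is at least $-(m-t)_+$, whose integral is at least $-m^2/2$. This proves (6).

*The response.* Fix $(w,y)$ and discard the indices of weight zero. If $\sum_k(1-y_k)\le C$, take $x_k=1-y_k$. By (6), every term of $\Delta_\psi$ is then nonnegative.

Otherwise, let $x_k$ be the least $x\ge0$ with $w_k\psi(y_k+x)\le\tau$. By continuity we can choose $\tau>0$ so that $\sum_kx_k=C$. For every $k$,

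$$w_k\big(x_k+\psi(y_k+x_k)-\psi(y_k)\big)\ge\tau\,\frac{x_k-\nu\sigma}{1-\nu}.$$

This follows from (6) when $x_k>0$ and is immediate when $x_k=0$. The right sides sum to at least $\tau(C-\nu\sigma K)/(1-\nu)=C\tau$. Since $\sum_{k\in O}w_k\psi(y_k+x_k)\le C\tau$, we get $\Delta_\psi\ge0$ for all $O$. ■

**Proof of Lemma 6:** Let $\psi$ be admissible, and put $H(p)=\sup_y(\psi(y)+py)$. Then $H(p)\ge\psi(0)$ and $H(1)\le1$.

*A constraint on $H$.* Suppose that $0<p_k<p_k'\le1$ for $k=1,\ldots,K$, and that the numbers $q_k=1-p_k/p'_k$ sum to at most $C$. Apply (1) with $w_k=1/(1-p_k)$, and use $\psi(y_k+x_k)\le H(p_k')-p_k'(y_k+x_k)$. For every $y$ this gives

$$\sum_kw_k\big(\psi(y_k)+p_ky_k-(1-q_k)H(p_k')\big)\le\sum_kx_k\le C.$$

Taking the supremum over $y$, we obtain

$$\sum_{k=1}^K\frac{p_k}{1-p_k}\Big(\frac{H(p_k)}{p_k}-\frac{H(p'_k)}{p'_k}\Big)\le C.\tag{7}$$

*A chain of slopes.* Let $Q(t)=2t\int_0^t\tan^3\big/\int_0^t\tan^2$. The ratio of integrals is positive and increasing in $t$, so $Q'(A)>0$. Put $m=\lceil Q(A)/\sigma\rceil$. For $t$ near $A$, let $\theta=t/m$ and $P_j=\cos^2(j\theta)$. For $1\le j\le m$, define

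$$\omega_j=\frac{1-P_j}{P_j}=\tan^2(j\theta),\qquad\chi_j=1-\frac{P_j}{P_{j-1}}=2\theta\tan(j\theta)+O(\theta^2).$$

Let $S=\sum_j\omega_j=\Theta(m)$ and $\bar\chi=\sum_j\omega_j\chi_j/S$. Comparing the sums with integrals gives $\bar\chi=Q(t)/m+O(m^{-2})$, uniformly for $t$ near $A$.

Let $B$ be an absolute constant, chosen below. For small $\sigma$, the intermediate value theorem gives $t=A+O(\sigma)$ such that

$$\bar\chi=\sigma(1-B\sigma^{4/3}).$$

For this $t$ we have $P_m=1/e+O(\sigma)$ and $\theta=\sigma I/(e-2)+O(\sigma^2)$.

*Grouping the links into $K$-tuples.* Give index $j$ probability $\omega_j/S$, and cut this distribution into $K$ consecutive quantile intervals of mass $1/K$. Let the random index $j_k$ have the conditional distribution on the $k$-th interval.

Since $\omega_j=\Theta((j/m)^2)$, any $l$ consecutive indices have mass $\Omega((l/m)^3)$. Each quantile interval thus meets $O(1+mK^{-1/3})$ indices. As $1/K\le\sigma$, each $\chi_{j_k}$ ranges over an interval of length at most $R=O(\sigma^{4/3})$. The constant here does not depend on $B$.

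We couple the $j_k$ so that $\sum_k\chi_{j_k}$ also ranges over an interval of length at most $R$. This is the standard antithetic coupling. Inductively, write the partial sum as a nondecreasing function of a uniform variable, and the next term as a nonincreasing function of the same variable. Two values of the new sum then differ by the difference of two numbers in $[0,R]$.

The sum has mean $K\bar\chi$. It is therefore always at most $C-CB\sigma^{4/3}+R$, which is at most $C$ once $B$ is large enough. So (7) applies with $p_k=P_{j_k}$ and $p'_k=P_{j_k-1}$. Taking expectations, the weights $\omega_j$ cancel and the sum telescopes:

$$\frac KS\Big(\frac{H(P_m)}{P_m}-H(1)\Big)\le C.$$

Hence

$$\psi(0)\le P_m(1+\sigma S)=P_m(1+\bar\chi S)+O(\sigma^{4/3}).$$

*Evaluating the bound.* Since $\omega_j\chi_j=1/P_j-1/P_{j-1}-\chi_j$, we have $P_m(1+\bar\chi S)=1-P_m\sum_j\chi_j$. Since $P_m=\prod_j(1-\chi_j)$,

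$$\sum_j\chi_j=-\ln P_m-\frac12\sum_j\chi_j^2+O(\sigma^2)=-\ln P_m-2\theta I+O(\sigma^2).$$

The function $p\ln p$ is stationary at $1/e$, so $P_m\ln P_m=-1/e+O(\sigma^2)$. We conclude that

$$\psi(0)\le1-\frac1e+\frac{2\theta I}e+O(\sigma^{4/3})=1-\frac1e+\kappa\sigma+O(\sigma^{4/3}).\qquad■$$

**The case $K=2$, $C=1$.** Let $u=\sqrt3-1$. Inequality (7) holds for all $K$ and $C$. With two copies of the pair $(p,p')=(u/2,u)$, it gives $H(u)\ge2\psi(0)-1+u/2$. With the pairs $(u,1)$ and $(1-u,1)$, it then gives

$$\frac{2\psi(0)-1-u/2}{1-u}+\frac{\psi(0)-1+u}{u}\le1.$$

The left side increases with $\psi(0)$ and equals $1$ at $\psi(0)=u$. Hence $\rho(2,1)\le\sqrt3-1$.
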